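# INSTANCE-WISE SHARP CONFIDENCE TERMS FOR TRANSDUCTIVE LEARNING: A PERTURBED TRANSDUCTIVE LOCAL COMPLEXITY APPROACH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We introduce Perturbed Transductive Local Complexity (PTLC), which identifies the best confidence term in a transductive local-complexity bound for each individual loss class. Give the sample points independent logistic scores, and call a test set affordable if its total score is within $x$ of the largest possible. PTLC is the median of the variance-penalized test–train supremum over affordable test sets. We prove that PTLC controls the test–train process at confidence $1-e^{-x}$ with leading constant one, and that no valid bound is smaller. The two directions agree up to factors $1+\varepsilon$ in the remainder, the variance penalty and $x$, plus a multiple of the usual fixed-point term. They hold for all training and test sizes and require no envelope condition. As a consequence, the Unbounded Transductive Local Complexity (UTLC) inequality (Anonymous, 2027, Theorem 4.1) holds without its hypothesis on centered squares, and with $x$ in place of $x^2$. For comparable training and test sizes, the exact quantile of each single function holds uniformly over the class, at the price of the localization terms and a factor $1+\varepsilon$ in $x$.

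## 1 INTRODUCTION

In transductive learning, a fixed sample of $n$ points is divided at random into $m$ labeled training points and $u$ test points. Local-complexity bounds control the gap between test and training loss by a variance penalty, a complexity fixed point and a confidence term. Tolstikhin et al. (2014) adapted this method from the inductive setting (Bartlett et al., 2005). Polaczyk (2023) proved a Bennett-type inequality for suprema under sampling without replacement. Yang (2026) obtained a confidence term of order $x/\min\{m,u\}$ for bounded losses and all split sizes. UTLC (Anonymous, 2027) extends this to unbounded losses, provided that the centered squares of the class also have small complexity.

These results describe the confidence term through a few summaries of the class, such as its variance and envelope. Such summaries cannot determine it: Example 4.5 gives two classes with the same envelope, fixed point and individual distributions whose best bounds differ by an arbitrarily large factor. For independent variables, two-sided estimates up to constant factors are known for real sums (Hitczenko & Montgomery-Smith, 2001) and for suprema with regular coordinates (Latała & Strzelecka, 2018). We ask for the confidence term of an arbitrary class, including its leading constant.

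**Contribution.** Theorem 4.1 shows that PTLC is this term. Up to factors $1+\varepsilon$ and the fixed-point term, it is at least as sharp on every class as any other valid inequality of the UTLC form. Theorem 4.2 proves the same for bounds of arbitrary shape. Corollaries 4.3 and 4.4 give explicit forms, and Theorem 4.6 treats empirical risk minimization (ERM). We know of no earlier published two-sided result of this precision for arbitrary classes.

Two earlier ideas are central to the proof. Barvinok & Samorodnitsky (2007) bounded the log-cardinality of a set family by its expected maximal logistic weight, and Hazan & Jaakkola (2012) gave related bounds for partition functions. The converse of Barvinok and Samorodnitsky has an error at least proportional to the size of the sets, which is too large at ordinary confidence levels. The theory of nonlinear large deviations (Chatterjee & Dembo, 2016; Eldan, 2018; Augeri, 2021) replaces a rare event by a tilted product measure, with an error measured on all $n$ coordinates. Our converse needs an error measured on only $\min\{m,u\}$ coordinates. It therefore tilts the coordinates that are cheap to change, and handles the others through a reference measure that depends on the scores.

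## 2 Notation

Let $m,u\ge2$, $n=m+u$ and $[n]=\{1,\dots,n\}$. The test set $\mathcal U$ is a uniform $u$-subset of $[n]$, and $\mathcal M$ is its complement. For $h\in\mathbb R^n$ and $T\subseteq[n]$, write $h(T)=\sum_{i\in T}h(i)$ and $P_Th=h(T)/|T|$. Put $P_n=P_{[n]}$, $h^\circ=h-P_nh$ and $\mathrm{Var}[h]=P_n(h^\circ)^2$. With $\kappa=1/m+1/u$, the gap at a test set $T$ of size $u$ is
$$g^T(h)=P_Th-P_{[n]\setminus T}h=\kappa h^\circ(T),\qquad g(h)=g^{\mathcal U}(h).$$

| Symbol | Description |
|---|---|
| $N$, $p$ | $\min\{m,u\}$ and $N/n$ |
| $\mathfrak R_N^\pm(\mathcal H)$ | Transductive complexity (TC), $\mathbb E\sup_{h\in\mathcal H}\pm(P_S-P_n)h$ for a uniform $N$-set $S$ |
| $B_\infty(\mathcal H)$ | Envelope, $\sup_{h,i}\lvert h^\circ(i)\rvert$ |
| $\lVert h\rVert_{(x)}$ | Largest sum of $\lvert h^\circ(i)\rvert$ over at most $\lceil x\rceil$ indices |
| $\mathfrak Q$, $\mathfrak P$ | Optimal remainder (3.2) and PTLC (4.1) |

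Table 1: Main notation.

Note that $1/N\le\kappa\le2/N$ and $np(1-p)=1/\kappa$. We write $a_\pm=\max\{\pm a,0\}$. The letter $C$ denotes a universal constant that may change from line to line. A subscript lists the only parameters on which a constant depends.

## 3 Problem Setup and Summary of Main Results

### 3.1 Problem Setup

Let $0\in\mathcal H\subseteq\mathbb R^n$, let $V:\mathcal H\to[0,\infty)$, and put $\mathcal H(r)=\{h:V(h)\le r\}\cup\{0\}$. Let $\psi\ge0$ be sub-root, meaning that $\psi$ is nondecreasing and $\psi(r)/\sqrt r$ is nonincreasing. Its positive fixed point is $r^*$, with $r^*=0$ if $\psi\equiv0$. We assume only the first-order condition
$$\max\{\mathfrak R_N^+(\mathcal H(r)),\ \mathfrak R_N^-(\mathcal H(r))\}\le\psi(r),\qquad r>0.\tag{3.1}$$
The object of study is the smallest remainder that any theorem could give for this class:
$$\mathfrak Q(A,x)=\inf\Big\{t\ge0:\ \Pr\{g(h)\le V(h)/A+t\ \ \forall h\in\mathcal H\}\ge1-e^{-x}\Big\}.\tag{3.2}$$
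The UTLC inequality assumes in addition that $\mathrm{Var}[h]\le V(h)$, and that $\psi(r)$ bounds the positive TC of $\{(h^\circ)^2:h\in\mathcal H(r)\}$. For $A,x\ge1$ and $c_1=64(4+\sqrt{219})^2$, it gives
$$\mathfrak Q(A,x)\le c_1A\Big(r^*+\frac xN\Big)+c_1\min\Big\{\frac{A(n-1)x^2}{N^2},\ \frac{B_\infty(\mathcal H)x}N\Big\}.\tag{3.3}$$

### 3.2 Summary of Main Results

Table 2 compares our results with (3.3). The first row is the main improvement, and the other rows follow from its proof.

| | **UTLC** | **PTLC (ours)** |
|---|---|---|
| Optimal remainder of a given class | Upper bound | Upper and lower bounds within $1+\varepsilon$ (Theorem 4.1) |
| Complexity of centered squares | Required | Not required |
| Coefficient of the variance-driven term $Ax$ | $c_1/N$ | $(1+\varepsilon)\kappa/2$ (Corollary 4.3) |
| Term for an infinite envelope | Order $Anx^2/N^2$ | Order $Anx/N^2$ (Corollary 4.3) |
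| Comparable $m$ and $u$ | Same bound | Quantile of each function (Corollary 4.4) |

Table 2: Comparison with Anonymous (2027, Theorem 4.1). All bounds include a multiple of $Ar^*$.

## 4 Main Results

### 4.1 Perturbed Transductive Local Complexity (PTLC)

Let $\xi_1,\dots,\xi_n$ be independent standard logistic scores, so that $\Pr\{\xi_i\le t\}=e^t/(1+e^t)$. We realize $\mathcal U$ as the set of the $u$ highest scores. A $u$-set $T$ is *$x$-affordable* if $\xi(\mathcal U)-\xi(T)\le x$. Define
$$g_x(h)=\max\{g^T(h):T\text{ is $x$-affordable}\},$$
$$\mathfrak P(A,x)=\inf\Big\{t\ge0:\ \Pr\{g_x(h)\le V(h)/A+t\ \ \forall h\in\mathcal H\}\ge\tfrac12\Big\}.\tag{4.1}$$
The infima in (3.2) and (4.1) are attained when finite. Definition (4.1) involves an event of probability one half, however large $x$ is.

**Theorem 4.1 (PTLC Inequality And Its Converse).** There are universal constants $C_0,C$ with the following property. Suppose (3.1) holds, and let $A,x\ge1$ and $0<\varepsilon\le1$. With probability at least $1-e^{-x}$ over the random split, for all $h\in\mathcal H$,
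$$g(h)\le\frac{V(h)}A+\mathfrak P\big((1+\varepsilon)A,\ x+C_0\sqrt x\big)+\frac C\varepsilon Ar^*.\tag{4.2}$$
Conversely, with a constant $C_\varepsilon$ depending only on $\varepsilon$,
$$\mathfrak P(A,x)\le(1+\varepsilon)\,\mathfrak Q\big((1+\varepsilon)A,\ (1+\varepsilon)x\big)+C_\varepsilon Ar^*.\tag{4.3}$$

The theorem is a special case of a statement about bounds of any shape.

**Theorem 4.2 (Bounds Of Arbitrary Shape).** Let $\mathcal H$ be any class, and let $\omega:\mathcal H\to(0,\infty)$ satisfy $\mathbb E\sup_h|g(h)|/\omega(h)\le1$. Let $w:\mathcal H\to\mathbb R$, $x\ge1$ and $0<\varepsilon\le1$. Each inequality below is understood simultaneously for all $h\in\mathcal H$.

1. If $g_{x+C_0\sqrt x}\le w$ with probability at least $1/2$, then $g\le w+C_0\omega$ with probability at least $1-e^{-x}$.
2. If $w\ge0$ and $g\le w$ with probability at least $1-e^{-(1+\varepsilon)x}$, then $g_x\le(1+\varepsilon)w+C_\varepsilon\omega$ with probability at least $1/2$.

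Both theorems also hold with $|g(h)|$ and $\max\{g_x(h),g_x(-h)\}$ in place of $g(h)$ and $g_x(h)$. Indeed, the proofs treat $\mathcal H$ as an indexed family, so we may adjoin each $-h$ with the same values of $V$, $w$ and $\omega$.

**Proof roadmap for Theorems 4.1 and 4.2.** The details are in Appendix B.

(1) *A rare split is affordable.* Lemma A.3 shows that a family of probability $e^{-x}$ under independent sampling usually contains a set of cost about $x$. We restore the exact test size by deleting points whose scores are near the threshold.

(2) *Tilt the cheap coordinates.* For the converse, Lemma B.1 replaces the cheap part of an affordable set by a vector of inclusion probabilities. Its relative entropy is essentially at most the cost of that part.

(3) *Insert the expensive coordinates.* We build a random set whose law is unbiased, but whose conditional inclusion probabilities depend on the scores. Forcing an expensive point into it costs at most $1+2\varepsilon$ times the price of that point. Lemma B.2 then gives a lower bound for the tail.

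### 4.2 Explicit Bounds

**Corollary 4.3 (Explicit Bound Without Centered Squares).** Suppose (3.1) holds and $\mathrm{Var}[h]\le V(h)$ on $\mathcal H$. For $A,x\ge1$ and $0<\varepsilon\le1$, with probability at least $1-e^{-x}$, for all $h\in\mathcal H$,
$$g(h)\le\frac{V(h)}A+(1+\varepsilon)\frac{A\kappa x}2+\frac C\varepsilon\Big(A(r^*+\kappa)+\kappa\|h\|_{(x)}\Big).\tag{4.4}$$
In particular,
$$\mathfrak Q(A,x)\le CA\Big(r^*+\frac xN\Big)+C\min\Big\{\frac{Anx}{N^2},\ \frac{B_\infty(\mathcal H)x}N\Big\}.\tag{4.5}$$

**Recovery of the UTLC inequality.** Up to the universal constant, (4.5) implies (3.3) under weaker hypotheses. Applying it also to $-\mathcal H$ gives the two-sided UTLC statement. The first entry of the minimum in (4.5) can alternatively be obtained by combining peeling with the sub-Gaussian inequality of Tolstikhin et al. (2014, Theorem 1).

Next let $Q_x(h)=\min\{t:\Pr\{g(h)\le t\}\ge1-e^{-x}\}$ be the quantile of a single function. Any uniform bound $w$ at confidence $1-e^{-x}$ must satisfy $w\ge Q_x$.

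**Corollary 4.4 (Comparable Training And Test Sizes).** Suppose (3.1) holds and $N\ge p_0n$ for some $p_0>0$. For $A,x\ge1$ and $0<\varepsilon\le1$, with probability at least $1-e^{-x}$, for all $h\in\mathcal H$,
$$g(h)\le Q_{(1+\varepsilon)x}(h)+\frac{V(h)}A+C_{\varepsilon,p_0}Ar^*.\tag{4.6}$$

For unbalanced splits, individual quantiles no longer suffice, even together with the envelope.

**Example 4.5 (Equal Summaries And Different Remainders).** Fix $2\le k\le N=u$ and $x=k\log k+2$. Let $n=NM$, where $k$ divides $M$, and fix $D\subset[n]$ with $|D|=M$. Let $\mathcal H_1$ consist of zero and the indicators of the blocks of a partition of $D$ into $k$-sets. Let $\mathcal H_2$ consist of zero and the indicators of all $k$-subsets of $D$. Take $V=\mathrm{Var}$. The two classes have the same envelope and the same individual laws of $g(h)$, and both satisfy (3.1) with $r^*=1/N$. For all large $M$,
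$$\mathfrak Q_{\mathcal H_1}(1,x)\le\kappa,\qquad\mathfrak Q_{\mathcal H_2}(1,x)\ge(k-1)\kappa,$$
while $Q_{2x}(h)\le0$ for every member of either class.

### 4.3 Excess Risk of Empirical Risk Minimizer

Let $(\ell_f)_{f\in\mathcal F}$ be real-valued losses on $[n]$. Suppose that $P_n\ell_f$, $P_{\mathcal M}\ell_f$ and $P_{\mathcal U}\ell_f$ always have minimizers $f^\star$, $\widehat f_m$ and $\widehat f_u$. Put $h_f=\ell_f-\ell_{f^\star}$, $\mathcal G_\star=\{h_f:f\in\mathcal F\}$ and $\mathcal E_{\mathcal U}(\widehat f_m)=P_{\mathcal U}(\ell_{\widehat f_m}-\ell_{\widehat f_u})$.

**Theorem 4.6 (ERM Under First-Order Localization).** Let $B>0$ and $0<\theta\le1$. Suppose that $\mathrm{Var}[h_f]\le V(h_f):=B(P_nh_f)^\theta$, and that $\mathcal G_\star$ satisfies (3.1) with fixed point $r_{\rm exc}$. Put $\Phi(v)=v+(Bv)^{1/(2-\theta)}$. For $x\ge1$, with probability at least $1-e^{-x}$,
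$$\mathcal E_{\mathcal U}(\widehat f_m)\le C\min\Big\{\Phi\Big(r_{\rm exc}+\frac{nx}{N^2}\Big),\ \Phi\Big(r_{\rm exc}+\frac xN\Big)+\frac{B_\infty(\mathcal G_\star)x}N\Big\}.$$

This removes the centered-square hypothesis and one power of $x$ from Anonymous (2027, Theorem 4.2).

## 5 Conclusion

PTLC reduces the optimal remainder of each class to a median over perturbed splits, with leading constant one. The converse concerns the uniform deviation bound. We do not prove a matching lower bound for ERM, or that the term $Ar^*$ is necessary for every class. We have not optimized any constants, and the constant $C_\varepsilon$ produced by the proof of (4.3) grows very quickly as $\varepsilon\to0$.

## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system. The proofs have not been refereed or machine-checked.

---

**Guide to the appendix.** Section A collects estimates for Rademacher averages, logistic scores and localization. Section B proves Theorems 4.2 and 4.1. Section C proves the consequences.

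We assume throughout that $u\le m$, so that $N=u$ and $p\le1/2$. This loses nothing: complementing the test sets and negating the scores and functions preserves both gaps and affordability. If $r^*=0$, then (3.1) forces $g\equiv0$ on every split and the deviation bounds are trivial. We therefore take $r^*>0$.

## A MATHEMATICAL TOOLS

For $v\in[0,1]^n$, let $\mathcal B_v$ be a random set containing each $i$ independently with probability $v_i$. A scalar $v$ denotes a constant vector. Let $\mathrm{kl}$ be the relative entropy between Bernoulli laws, and put $\mathrm{KL}(v\|v')=\sum_i\mathrm{kl}(v_i,v'_i)$. The $\sigma_i$ are independent Rademacher signs.

We use symmetrization followed by contraction in the following form (Boucheron et al., 2013, Section 11.3). Let $\phi_i:\mathbb R\to\mathbb R$ be independent random 1-Lipschitz functions with $\phi_i(0)=0$. Suppose that $\phi_i\equiv0$ for $i$ outside a random set $\mathcal C$. For every bounded $\mathcal Y\subset\mathbb R^n$,
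$$\mathbb E\sup_{y\in\mathcal Y}\sum_i\big(\phi_i(y_i)-\mathbb E\phi_i(y_i)\big)\le2\,\mathbb E\sup_{y\in\mathcal Y}\sum_{i\in\mathcal C}\sigma_iy_i.\tag{A.1}$$

**Lemma A.1 (Rademacher Averages).** Let $\mathcal Z$ be a family of zero-sum vectors with $\mathbb E\sup_z|z(\mathcal U)|\le\gamma<\infty$. Put $\rho(T)=\mathbb E_\sigma\sup_z|\sum_{i\in T}\sigma_iz_i|$. Then $\rho$ is monotone and subadditive. For $a\in[0,1]$ and $z\in\mathcal Z$,
$$\mathbb E\rho(\mathcal B_a)\le4(1+a/p)\gamma,\qquad P_T|z|\le\sqrt{2/|T|}\,\rho(T),\qquad P_n|z|\le6\gamma/\sqrt N.$$

*Proof.* Monotonicity is Jensen's inequality, and subadditivity is the triangle inequality. Order $\mathcal U$ at random, and let $T_k$ consist of its first $k$ elements. Since $z$ sums to zero, $\mathbb E[z(\mathcal U)\mid T_k]=\frac{n-N}{n-k}z(T_k)$. Hence $\mathbb E\sup_z|z(T_k)|\le2\gamma$ for $k\le N$.

Attach the signs to the positions in this ordering and condition on them. The signed sum is then a difference of sums over two uniform sets of size at most $N$. Thus $\mathbb E\rho(\mathcal U)\le4\gamma$. A uniform $j$-set is a union of $\lceil j/N\rceil$ uniform sets of size at most $N$, which gives the first bound.

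The second bound combines Cauchy–Schwarz with Khinchin's inequality $\|y\|_2\le\sqrt2\,\mathbb E|\sum_i\sigma_iy_i|$ (Szarek, 1976). Averaging it over $T=\mathcal U$ gives the third. □

Shift the scores by setting $L_i=\xi_i+\log\frac p{1-p}$. Then
$$\Pr\{L_i>-t\}=p_t:=\frac{pe^t}{1-p+pe^t},\qquad\frac{d}{dt}p_t=p_t(1-p_t).$$
The set $\mathcal B=\{i:L_i>0\}$ has the law of $\mathcal B_p$. For a set $T$ of any size, define its *cost*
$$d(T)=L(\mathcal B)-L(T)=\sum_{i\in T}(L_i)_-+\sum_{i\notin T}(L_i)_+\ge0.$$
An $N$-set $T$ is $x$-affordable exactly when $d(T)\le x+d(\mathcal U)$. The size $|\mathcal B|$ is independent of the ranking of the scores.

**Lemma A.2 (Logistic Scores).** The following bounds hold.

1. $\Pr\{N\le|\mathcal B|\le N+2\sqrt N\}\ge1/4$ and $\Pr\{|\mathcal B|=N\}\ge1/(12\sqrt N)$.
2. $\Pr\{d(\mathcal U)\le10\}\ge0.9$.
3. $p\le\mathbb Ee^{-(1+\varepsilon)(L_i)_-}\le p(1+\varepsilon)/\varepsilon$ for $\varepsilon>0$.

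*Proof.* A binomial law with integer mean $N$ has $N$ as a median and a mode (Kaas & Buhrman, 1980). Chebyshev's inequality then gives the first bound in (1). The interval contains at most $3\sqrt N$ integers, which gives the second.

Let $H_k$ be the $k$th harmonic number. The $j$th largest $\xi_i$ is the logit of a $\mathrm{Beta}(n+1-j,j)$ variable, so its mean is $H_{n-j}-H_{j-1}$. Using $\sum_{j<k}H_j=kH_k-k$, we get $\mathbb E\xi(\mathcal U)=nH_n-mH_m-uH_u$. Also $\mathbb E(L_i)_+=-\log(1-p)$. Therefore
$$\mathbb Ed(\mathcal U)=a_m+a_u-a_n,\qquad a_k=k(H_k-\log k-\gamma_{\rm E}),$$
where $\gamma_{\rm E}$ is Euler's constant. Since $0<a_k<1/2$, we have $\mathbb Ed(\mathcal U)\le1$, and Markov's inequality proves (2).

The expectation in (3) equals $\int_0^\infty(1+\varepsilon)e^{-(1+\varepsilon)t}p_t\,dt$, and $p\le p_t\le pe^t$ for $t\ge0$. □

The next lemma is an exponential form of the inequality of Barvinok & Samorodnitsky (2007, Theorem 3.1(1)). Its form and the induction follow the pattern of Talagrand (1995).

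**Lemma A.3 (Cost Of A Rare Family).** Let $\mathcal A$ be a family of subsets of $[n]$ with $\Pr\{\mathcal B\in\mathcal A\}\ge e^{-s}$, where $s>0$. For $0<\alpha<1$,
$$\mathbb E\exp\big(\alpha\min_{T\in\mathcal A}d(T)\big)\le e^{\alpha s/(1-\alpha)}.$$
In particular, $\min_{T\in\mathcal A}d(T)\le(\sqrt s+\sqrt3)^2$ with probability at least $0.9$.

*Proof.* Put $\beta=1-\alpha$ and $\Psi(X)=-\alpha^{-1}\log\mathbb Ee^{-\alpha X}$. We show, for every real set function $F$ and every $p\in(0,1)$, that
$$\Psi\big(\max_T[F(T)-d(T)]\big)\ge\beta^{-1}\log\mathbb Ee^{\beta F(\mathcal B)}.\tag{A.2}$$

**Step 1: One coordinate.** Exchanging the two states replaces $(L_1,p)$ by $(-L_1,1-p)$. We may thus assume $F(\{1\})=0$ and $F(\emptyset)=-t\le0$. The maximum in (A.2) is then $-\min\{(L_1)_-,t\}$, and the claim reads
$$\mathbb Ee^{\alpha\min\{(L_1)_-,t\}}\le\big(p+(1-p)e^{-\beta t}\big)^{-\alpha/\beta}.$$
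The two sides agree at $t=0$. Their derivatives are, respectively,
$$\frac{\alpha(1-p)e^{\alpha t}}{1-p+pe^t}\qquad\text{and}\qquad\frac{\alpha(1-p)e^{\alpha t}}{(1-p+pe^{\beta t})^{1/\beta}}.$$
The second is at least the first, by Jensen's inequality.

**Step 2: Induction.** For $T'\subseteq[n-1]$, put
$$\widetilde F(T')=\beta^{-1}\log\big((1-p)e^{\beta F(T')}+pe^{\beta F(T'\cup\{n\})}\big).$$
The functional $\Psi$ is monotone, commutes with adding constants, and can be computed one coordinate at a time. By Step 1, applying it in $L_n$ to the maximum in (A.2) gives at least $\max_{T'}[\widetilde F(T')-d'(T')]$, where $d'$ is the cost on $[n-1]$. The induction hypothesis for $\widetilde F$ proves (A.2).

**Step 3: Families.** Take $F=0$ on $\mathcal A$ and $F=-R$ elsewhere, and let $R\to\infty$. Monotone convergence gives the exponential bound. By Markov's inequality, the minimal cost is at most $s/(1-\alpha)+3/\alpha$ with probability at least $1-e^{-3}$. The minimum of this expression over $\alpha$ is $(\sqrt s+\sqrt3)^2$. □

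For $K\in(0,\infty]$, define the set of *cheap* indices and the associated functions
$$\mathcal C_K=\{i:L_i>-K\},\qquad\phi_i(a)=\big[(L_i+a)_+-(L_i)_+\big]\mathbb 1\{i\in\mathcal C_K\}.$$
The set $\mathcal C_K$ has the law of $\mathcal B_{p_K}$, where $p_\infty=1$. The functions $\phi_i$ satisfy the hypotheses of (A.1). For $T\subseteq\mathcal C_K$ and $y\in\mathbb R^n$,
$$y(T)-d(T)\le\sum_i\phi_i(y_i),\qquad\mathbb E\phi_i(a)=\max_{0\le q\le p_K}\big[aq-\mathrm{kl}(q,p)\big].\tag{A.3}$$
The inequality follows from $y(T)-d(T)=\sum_{i\in T}(y_i+L_i)-\sum_i(L_i)_+$. In the identity, both sides vanish at $a=0$. Both have derivative $\min\{p_a,p_K\}$, since this is the maximizer on the right.

The last tool is the standard peeling argument (Bartlett et al., 2005).

**Lemma A.4 (Localization).** For $a\ge1$, put $\omega_a(h)=V(h)/a+1024ar^*$. If a nonnegative process satisfies $\mathbb E\sup_{\mathcal H(r)}X\le4\psi(r)$ for all $r>0$, then $\mathbb E\sup_{\mathcal H}X/\omega_a\le1$. Under (3.1), this applies to $X=|g|$.

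*Proof.* Put $r=1024a^2r^*$, so that $\omega_a=(V+r)/a$. Split the class at the levels $V=4^kr$. The sub-root property gives
$$\mathbb E\sup_h\frac{X(h)}{V(h)+r}\le\sum_{k\ge0}\frac{4\psi(4^kr)}{4^{k-1}r}\le\frac{32\psi(r)}r\le32\sqrt{\frac{r^*}r}=\frac1a.$$
Finally, $g=\kappa N(P_{\mathcal U}-P_n)$ with $\kappa N\le2$, and $0\in\mathcal H(r)$. Hence $\mathbb E\sup_{\mathcal H(r)}|g|$ is at most twice the sum of the two TCs in (3.1). □

## B Proof of Theorems 4.1 and 4.2

In Sections B.1–B.3, $\mathcal Z$ is the indexed family of vectors $z=\kappa h^\circ/\omega(h)$. Thus $z(T)=g^T(h)/\omega(h)$ for $N$-sets $T$, and Lemma A.1 holds with $\gamma=1$. In particular, $\mathbb E\rho(\mathcal B)\le8$.

### B.1 The upper bound

**Proof of Theorem 4.2(1).** Suppose the conclusion fails, and put $b(z)=w(h)/\omega(h)+C_0$. Then
$$\Pr\{\exists z:\ z(\mathcal U)>b(z)\}\ge e^{-x}.$$
We show that, with probability at least $0.7$, some $z$ and some $N$-set $T$ satisfy
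$$z(T)>b(z)-608,\qquad d(T)\le x+C\sqrt x.\tag{B.1}$$
This contradicts the hypothesis once $C_0\ge\max\{608,C\}$. Put $y=(\sqrt{x+3}+\sqrt3)^2\le x+13\sqrt x$ and $\tau=240\sqrt{y/N}$.

*Proof outline.* (1) Treat small $N$ directly. (2) Otherwise, find a cheap set that is slightly too large. (3) Trim it to size $N$.

**Step 1: The case $\tau>1/2$.** Here $N\le Cx$. By Lemma A.2(1), $\mathcal B$ is an $N$-set with $z(\mathcal B)>b(z)$ for some $z$ with probability at least $e^{-x}/(12\sqrt N)\ge e^{-x-C\sqrt x}$. Lemma A.3 gives (B.1). Assume from now on that $\tau\le1/2$.

**Step 2: An oversized set.** Condition on a set $\mathcal U$ with a witness $z$, and on a size $|\mathcal B|\in[N,N+2\sqrt N]$. Then $\mathcal B\setminus\mathcal U$ is a uniform subset of $[n]\setminus\mathcal U$. The conditional mean of $\sum_{\mathcal B\setminus\mathcal U}|z_i|$ is at most $2\sqrt N\cdot2P_n|z|\le24$. By Markov's inequality and Lemma A.2(1), the family
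$$\mathcal A=\{T:\ N\le|T|\le N+2\sqrt N,\ \ z(T)>b(z)-48\text{ for some }z\}$$
satisfies $\Pr\{\mathcal B\in\mathcal A\}\ge e^{-x}/8$. By Lemma A.3, with probability at least $0.9$ it contains a set $T$ with $d(T)\le y$.

**Step 3: Trimming.** Let $W=\{i:\tau<L_i\le2\tau\}\subseteq\mathcal B$. The density of $L_i$ on $[0,1]$ is at least $p/6$. Hence $M:=\mathbb E|W|\ge N\tau/6=40\sqrt{Ny}$. By Chebyshev's inequality, $|W|\ge M/2$ with probability at least $0.9$.

Apply (A.1) to the functions $a\mapsto|a|\mathbb 1\{i\in W\}$. With Lemma A.1, this gives
$$\mathbb E\sup_z\sum_{i\in W}|z_i|\le\frac{6M}{\sqrt N}+16\le\frac{7M}{\sqrt N}.$$
The supremum is therefore at most $70M/\sqrt N$ with probability at least $0.9$.

Suppose both of these events and the event of Step 2 occur. Each element of $W\setminus T$ contributes at least $\tau$ to $d(T)$, so $|W\setminus T|\le y/\tau\le M/4$. Consequently $|W\cap T|\ge M/4\ge2\sqrt N$. Delete from $T$ the $|T|-N$ elements of $W\cap T$ with the smallest $|z_i|$. This lowers $z(T)$ by at most
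$$2\sqrt N\cdot\frac{70M/\sqrt N}{M/4}=560.$$
It raises the cost by at most $2\sqrt N\cdot2\tau=960\sqrt y$. This proves (B.1). □

### B.2 Preparatory lemmas for the converse

The first lemma is a mean-field approximation in the spirit of Augeri (2021), restricted to the cheap indices.

**Lemma B.1 (Fractional Replacement).** Let $p_K\le Rp$ with $R\ge1$, and let $\zeta>0$. With probability at least $0.95$, for every $z\in\mathcal Z$ and $T\subseteq\mathcal C_K$ there is $q\in[0,p_K]^n$ with
$$\mathrm{KL}(q\|p)+\frac\zeta{400R}\Big(|\langle z,q\rangle-z(T)|+\frac{\big|q([n])-|T|\big|}{\sqrt N}\Big)\le d(T)+\zeta.$$

*Proof.* Put $\Lambda=\zeta/(400R)$. Let $\mathcal Y$ consist of the vectors $\lambda z+\mu\mathbf 1/\sqrt N$ with $z\in\mathcal Z$ and $|\lambda|,|\mu|\le\Lambda$. The supremum on the left of (A.1) is nonnegative, and its mean is at most
$$2\Lambda\Big(\mathbb E\rho(\mathcal C_K)+\mathbb E\sqrt{|\mathcal C_K|/N}\Big)\le2\Lambda\big(4(1+R)+\sqrt R\big)\le\zeta/20.$$
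So it is at most $\zeta$ with probability at least $0.95$. On that event, (A.3) gives, for each $z$ and $T$,
$$\min_{|\lambda|,|\mu|\le\Lambda}\ \max_{q\in[0,p_K]^n}\Big[\big\langle\lambda z+\mu\mathbf 1/\sqrt N,\ q-\mathbf 1_T\big\rangle-\mathrm{KL}(q\|p)\Big]\ge-d(T)-\zeta.$$
The bracket is continuous, linear in $(\lambda,\mu)$ and concave in $q$. Both domains are compact and convex. The minimax theorem (Sion, 1958) lets us exchange the minimum and maximum, and evaluating the inner minimum gives the claim. □

For $F\subseteq[n]$, let $S(F)$ be a uniform $N$-superset of $F$ if $|F|\le N$, and a uniform $N$-subset of $F$ otherwise. By symmetry, $S(\mathcal B_p)$ has the law of $\mathcal U$.

**Lemma B.2 (Change Of Measure).** Let $0<\varepsilon\le1/2$, $R\ge1$ and $R'=6R/\varepsilon$. Let $z\in\mathcal Z$ and $v,\pi\in[0,1]^n$. Suppose that $v=1$ on a set $G$, and that
$$|v([n])-N|\le R\sqrt N,\qquad\mathbb E\rho(\mathcal B_v\setminus G)\le R.$$
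If $G\neq\emptyset$, suppose also that $|G|\le N/2$ and $N\ge R'^2$. Then
$$\Pr\big\{z(S(\mathcal B_\pi))\ge\langle z,v\rangle-5R'^2\big\}\ge\frac{4^{-|G|}}2\exp\Big(-\frac{\mathrm{KL}(v\|\pi)+\log2}{1-\varepsilon}\Big).$$

*Proof.* **Step 1: Typical sets under $v$.** Let $\mathcal A$ be the family of sets $F\supseteq G$ with
$$|z(F)-\langle z,v\rangle|+\big||F|-N\big|/\sqrt N+\rho(F\setminus G)\le R'.$$
At $F=\mathcal B_v$, the three terms have means at most $2R$, $3R$ and $R$. The first bound is symmetrization, and the second uses that $|\mathcal B_v|$ has variance at most $v([n])$. Hence $\Pr\{\mathcal B_v\in\mathcal A\}\ge1-\varepsilon$. The data-processing inequality for the indicator of $\mathcal A$ gives
$$\mathrm{KL}(v\|\pi)\ge(1-\varepsilon)\log\frac1{\Pr\{\mathcal B_\pi\in\mathcal A\}}-\log2.$$

**Step 2: Correcting the size.** Fix $F\in\mathcal A$. If $|F|\le N$, the sum of $|z_i|$ over the added points has mean at most $R'\sqrt N\cdot2P_n|z|\le12R'\le2R'^2$.

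If $|F|>N$, then $S(F)$ contains $G$ with probability
$$\prod_{0\le j<|G|}\frac{N-j}{|F|-j}\ge4^{-|G|},$$
because $|F|\le2N$ when $G\ne\emptyset$. Given this event, the deleted points are uniform in $F\setminus G$, which has at least $N/2$ elements. By Lemma A.1, the sum of $|z_i|$ over them has mean at most $R'\sqrt N\cdot(2/\sqrt N)R'=2R'^2$.

In both cases, $z(S(F))\ge z(F)-4R'^2$ with probability at least $4^{-|G|}/2$. Combining this with Step 1 proves the lemma. □

### B.3 The converse

**Proof of Theorem 4.2(2).** We prove the following claim.

*Claim.* For $0<\varepsilon\le1/10$, there are $x_\varepsilon\ge10/\varepsilon$ and $C_\varepsilon$ with this property. Let $x\ge x_\varepsilon$ and $b:\mathcal Z\to[0,\infty)$. Suppose that, with probability at least $1/2$, some $z$ and some $x$-affordable $T$ satisfy $z(T)>b(z)$. Then
$$\Pr\{\exists z:\ z(\mathcal U)>(1-\varepsilon)b(z)-C_\varepsilon\}>e^{-(1+10\varepsilon)x}.\tag{B.2}$$

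*Proof outline.* (1) Count sets when $x$ is large relative to $N$. (2) Otherwise, separate cheap and expensive points. (3) Build a reference measure from the scores. (4) Tilt it. (5) Average over the scores. (6) Deduce the theorem.

By Lemma A.2(2), with probability at least $0.4$ there are $z$ and an $N$-set $T$ with
$$z(T)>b(z),\qquad d(T)\le(1+\varepsilon)x.\tag{B.3}$$

**Step 1: Counting.** Let $\mathcal A$ be the family of $N$-sets with $z(T)>b(z)$ for some $z$. A union bound, Markov's inequality and Lemma A.2(3) give
$$0.4\le|\mathcal A|\,e^{(1+\varepsilon)^2x}\big(p(1+\varepsilon)/\varepsilon\big)^N.$$
Since $\binom nN\le(e/p)^N$ and $e(1+\varepsilon)\le3$,
$$\Pr\{\mathcal U\in\mathcal A\}\ge0.4\,e^{-(1+\varepsilon)^2x}(\varepsilon/3)^N.$$
This proves (B.2) if $N\log(3/\varepsilon)\le\varepsilon x$. We may therefore assume
$$N>\varepsilon x/\log(3/\varepsilon).\tag{B.4}$$

**Step 2: Cheap and expensive points.** Put $K_0=4\varepsilon^{-1}\log(3/\varepsilon)$. Let $K=K_0$ if $pe^{K_0}\le\varepsilon/2$, and let $K=\infty$ otherwise. In both cases $p_K\le(2e^{K_0}/\varepsilon)p$.

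For $T$ as in (B.3), put $T_0=T\cap\mathcal C_K$ and $T_1=T\setminus\mathcal C_K$. Then
$$d(T)=d(T_0)+\sum_{i\in T_1}|L_i|,\qquad|T_1|\le(1+\varepsilon)x/K_0.$$
Hence $4^{-|T_1|}\ge e^{-\varepsilon x}$, and (B.4) gives $|T_1|\le N/2$. If $T_1\ne\emptyset$, then $K=K_0$ and so $p_K\le\varepsilon/2$.

Apply Lemma B.1 with $\zeta=\varepsilon x$. On its event, there is $q\in[0,p_K]^n$ with
$$\mathrm{KL}(q\|p)\le d(T_0)+\varepsilon x,\qquad|\langle z,q\rangle-z(T_0)|\le C_\varepsilon,\qquad\big|q([n])-|T_0|\big|\le C_\varepsilon\sqrt N.\tag{B.5}$$

**Step 3: A reference measure.** Put $\nu_i=c\,e^{-(1+\varepsilon)(L_i)_-}$, with $c$ chosen so that $\mathbb E\nu_i=p$. Lemma A.2(3) gives $\varepsilon/(1+\varepsilon)\le c\le1$. Define
$$\pi_i=(1-\varepsilon)p+\varepsilon\nu_i.$$
Draw $\mathcal B_\nu$ and $\mathcal B_\pi$ conditionally on the scores. Each coordinate uses only its own score, so both sets have the unconditional law of $\mathcal B_p$.

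Symmetrization gives $\mathbb E\sup_z|z(\mathcal B_p)|\le2\mathbb E\rho(\mathcal B_p)\le16$. By Jensen's inequality, the variable
$$\sup_z|\langle z,\nu\rangle|+|\nu([n])-N|/\sqrt N+\mathbb E[\rho(\mathcal B_\nu)\mid L]\tag{B.6}$$
therefore has mean at most $16+1+8=25$. It is at most $500$ with probability at least $0.95$.

Let $\Omega$ be the intersection of this event, the event (B.3) and the event of Lemma B.1. Then $\Pr(\Omega)\ge0.3$. Fix scores in $\Omega$, together with corresponding $z$, $T$ and $q$.

**Step 4: The tilt.** Set
$$\widetilde v=(1-\varepsilon)(q+\mathbf 1_{T_1})+\varepsilon\nu.$$
This vector lies in $[0,1]^n$, because $q_i\le\varepsilon/2$ and $\nu_i\le1/2$ on $T_1$.

We round it on $T_1$. Put $k=\widetilde v(T_1)$. The sum $\sum_{T_1}\widetilde v_iz_i$ is at most a convex combination of the sums of the $\lfloor k\rfloor$ largest and the $\lceil k\rceil$ largest values of $z$ on $T_1$. So some $G\subseteq T_1$ satisfies $z(G)\ge\sum_{T_1}\widetilde v_iz_i$ and $\big||G|-k\big|\le1$. Let $v$ equal $\mathbf 1_G$ on $T_1$ and $\widetilde v$ elsewhere. By (B.3), (B.5) and (B.6),
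$$\langle z,v\rangle>(1-\varepsilon)b(z)-C_\varepsilon,\qquad|v([n])-N|\le C_\varepsilon\sqrt N.$$

Outside $G$ we have $v_i\le\max\{p_K,\nu_i\}$. Thus $\mathcal B_v\setminus G$ is stochastically dominated by the union of independent sets $\mathcal B_{p_K}$ and $\mathcal B_\nu$. Lemma A.1 and (B.6) give $\mathbb E\rho(\mathcal B_v\setminus G)\le C_\varepsilon$.

It remains to bound the entropy. Outside $T_1$, joint convexity gives $\mathrm{kl}(v_i,\pi_i)\le\mathrm{kl}(q_i,p)$. On $T_1$ we have $v_i\in\{0,1\}$, $\pi_i\le1/2$ and $|L_i|\ge K_0$. Hence
$$\mathrm{kl}(v_i,\pi_i)\le\log\frac1{\varepsilon\nu_i}\le(1+\varepsilon)|L_i|+\log\frac{1+\varepsilon}{\varepsilon^2}\le(1+2\varepsilon)|L_i|.$$
Summing over all coordinates gives
$$\mathrm{KL}(v\|\pi)\le(1+2\varepsilon)d(T)+\varepsilon x\le(1+5\varepsilon)x.$$

**Step 5: Averaging.** Apply Lemma B.2 with $R=C_\varepsilon$. No constant so far depends on $x_\varepsilon$. By (B.4), we can therefore choose $x_\varepsilon$ large enough that $N\ge R'^2$. For all scores in $\Omega$,
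$$\Pr\big\{\exists z:\ z(S(\mathcal B_\pi))>(1-\varepsilon)b(z)-C_\varepsilon\ \big|\ L\big\}\ge\tfrac12\exp\Big(-\varepsilon x-\frac{(1+5\varepsilon)x+\log2}{1-\varepsilon}\Big).$$
The left side does not involve our choices of witnesses, so no measurable selection is needed. Unconditionally, $S(\mathcal B_\pi)$ has the law of $\mathcal U$. Multiplying by $\Pr(\Omega)\ge0.3$ gives a probability of at least $e^{-(1+8\varepsilon)x-3}$. Since $\varepsilon x\ge10$, this proves (B.2).

**Step 6: Conclusion.** Given $0<\varepsilon\le1$, put $\varepsilon'=\varepsilon/10$. For $x\ge x_{\varepsilon'}$, apply the contrapositive of the claim with $b=(w/\omega+C_{\varepsilon'})/(1-\varepsilon')$. This proves part (2), since $1/(1-\varepsilon')\le1+\varepsilon$.

For $x<x_{\varepsilon'}$, Markov's inequality gives $g\le e^{2x_{\varepsilon'}}\omega$ with probability at least $1-e^{-2x_{\varepsilon'}}$. The case just proved then gives $g_x\le g_{x_{\varepsilon'}}\le C_\varepsilon\omega$ with probability at least $1/2$. This suffices because $w\ge0$. □

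### B.4 Proof of Theorem 4.1

By Lemma A.4, Theorem 4.2 applies with $\omega=\omega_a$ for any $a\ge1$. We may assume that the right sides of (4.2) and (4.3) are finite.

For (4.2), apply part (1) with
$$w=\frac V{(1+\varepsilon)A}+\mathfrak P\big((1+\varepsilon)A,\ x+C_0\sqrt x\big),\qquad a=\frac{2C_0A}\varepsilon.$$
The total coefficient of $V/A$ is $1/(1+\varepsilon)+\varepsilon/2\le1$.

For (4.3), apply part (2) at tolerance $\varepsilon/2$, whose constant $C_{\varepsilon/2}$ we may take to be at least one, with
$$w=\frac V{(1+\varepsilon)A}+\mathfrak Q\big((1+\varepsilon)A,\ (1+\varepsilon)x\big),\qquad a=\frac{4C_{\varepsilon/2}A}\varepsilon.$$
The total coefficient of $V/A$ is $(1+\varepsilon/2)/(1+\varepsilon)+\varepsilon/4\le1$. □

## C Proofs of the Consequences

### C.1 Proof of Corollary 4.3

Put $x'=x+C_0\sqrt x$, $y=x'+10$, $\beta=\varepsilon/8$ and $\lambda=2e^{-2\beta}/A$. Use the functions $\phi_i$ with $K=\beta$.

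**Step 1: Mean.** The derivative of $\mathbb E\phi_i$ is $t\mapsto\min\{p_t,p_\beta\}$. Its Lipschitz constant is at most $\sup_{t\le\beta}p_t(1-p_t)\le e^\beta p(1-p)$. Since $h^\circ$ sums to zero and $np(1-p)=1/\kappa$,
$$\frac\kappa\lambda\sum_i\mathbb E\phi_i(\lambda h^\circ(i))\le\frac{e^\beta\lambda}2\mathrm{Var}[h]\le e^{-\beta}\frac{V(h)}A.$$

**Step 2: Fluctuation.** Let $X(h)$ be the positive part of $(\kappa/\lambda)\sum_i(\phi_i-\mathbb E\phi_i)(\lambda h^\circ(i))$. Apply (A.1) and Lemma A.1 to $\{\kappa h^\circ:h\in\mathcal H(r)\}$, for which $\gamma=4\psi(r)$. This gives $\mathbb E\sup_{\mathcal H(r)}X\le8(1+e)\gamma\le30\gamma$. By Lemma A.4 and Markov's inequality, $X\le300\omega_a$ on $\mathcal H$ with probability at least $0.9$.

**Step 3: Affordable sets.** Intersect this event with $\{d(\mathcal U)\le10\}$. Every $x'$-affordable $T$ then has $d(T)\le y$, and so has at most $y/\beta\le Cx/\varepsilon$ points outside $\mathcal C_\beta$. Apply (A.3) to its remaining points. With probability at least $0.8$,
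$$g_{x'}(h)\le\frac{\kappa y}\lambda+e^{-\beta}\frac{V(h)}A+300\omega_a(h)+\frac C\varepsilon\kappa\|h\|_{(x)}.$$
Since $y\le e^\beta x+C/\varepsilon$, we have $\kappa y/\lambda\le(1+\varepsilon)A\kappa x/2+CA\kappa/\varepsilon$. Theorem 4.2(1), with $a=(300+C_0)A/(1-e^{-\beta})$, now proves (4.4).

For (4.5), use (4.4) with $\varepsilon=1$ and $2A$ in place of $A$. We have $\|h\|_{(x)}\le\min\{2xB_\infty(\mathcal H),\sqrt{2xnV(h)}\}$. For the second entry, $C\kappa\sqrt{2xnV(h)}\le V(h)/(2A)+C'Anx/N^2$ with a universal $C'$. □

### C.2 Proof of Corollary 4.4

Take $\omega=\omega_a$, $\beta=\varepsilon/10$ and $x'=x+C_0\sqrt x$. It suffices to prove $g\le Q_{(1+\varepsilon)x}+C_{\varepsilon,p_0}\omega$ and then choose $a=C_{\varepsilon,p_0}A$.

Suppose first that $x'+10\le(1+\beta)x$. Use Lemma B.1 with $K=\infty$, $R=1/p_0$ and $\zeta=\beta x$, together with Lemma A.2(2). With probability at least $0.85$, every $z$ and every $x'$-affordable $T$ admit $q\in[0,1]^n$ with
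$$\mathrm{KL}(q\|p)\le(1+2\beta)x,\qquad\langle z,q\rangle\ge z(T)-C_{\varepsilon,p_0},\qquad|q([n])-N|\le C_{\varepsilon,p_0}\sqrt N.$$
Also $\rho([n])\le4(1+1/p_0)$ by Lemma A.1. Apply Lemma B.2 with $v=q$, $\pi=p$, $G=\emptyset$ and tolerance $\beta$. For this fixed $z$ and a fresh test set $\mathcal U'$, using $\beta x\ge10$,
$$\Pr\{z(\mathcal U')\ge z(T)-C_{\varepsilon,p_0}\}>e^{-(1+\varepsilon)x}.$$
By the definition of the quantile, $g^T(h)\le Q_{(1+\varepsilon)x}(h)+C_{\varepsilon,p_0}\omega(h)$. Theorem 4.2(1) completes this case.

Otherwise $x$ is bounded in terms of $\varepsilon$. Markov's inequality then gives $g\le C_\varepsilon\omega$ with probability at least $1-e^{-x}$. It also gives $Q_{(1+\varepsilon)x}\ge-2\omega$, and the conclusion follows. □

### C.3 Verification of Example 4.5

For both classes, $\mathfrak R_N^+\le\mathbb E|\mathcal U\cap D|/N=1/N$ and $\mathfrak R_N^-\le k/n\le1/N$. So $\psi\equiv1/N$ satisfies (3.1). For a $k$-set $T$,
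$$g(\mathbf 1_T)=\kappa\big(|\mathcal U\cap T|-k/M\big),\qquad\mathrm{Var}[\mathbf 1_T]\le k/n.$$
A fixed $T$ meets $\mathcal U$ with probability at most $k/M$. Hence $Q_{2x}(\mathbf 1_T)\le0$ for large $M$. The probability that some block of the partition contains two test points is at most $k/(2M)$, which gives the bound for $\mathcal H_1$.

As $M\to\infty$, the law of $|\mathcal U\cap D|$ converges to $\mathrm{Bin}(N,1/N)$. That law gives the value $k$ probability at least $k^{-k}/e>e^{-x}$. When $|\mathcal U\cap D|=k$, some $h\in\mathcal H_2$ has $g(h)-V(h)\ge\kappa(k-k/M)-k/n$. This is at least $(k-1)\kappa$ for large $M$. □

### C.4 Proof of Theorem 4.6

The comparison through the full-sample minimizer follows Anonymous (2027).

**Step 1: A deterministic implication.** Suppose that $|g(h_f)|\le\frac12P_nh_f+t$ for all $f$. Put $e_m=P_nh_{\widehat f_m}$ and $e_u=P_nh_{\widehat f_u}$. We have $P_n=P_{\mathcal M}+\frac ung=P_{\mathcal U}-\frac mng$. Empirical optimality therefore gives
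$$e_m\le\frac un\Big(\frac{e_m}2+t\Big),\qquad e_u\le\frac mn\Big(\frac{e_u}2+t\Big).$$
Hence $e_m+e_u\le2t$. Training optimality then gives
$$\mathcal E_{\mathcal U}(\widehat f_m)\le g(h_{\widehat f_m})-g(h_{\widehat f_u})\le3t.$$

**Step 2: Choice of $A$.** For $v>0$, put $\tau=(Bv)^{1/(2-\theta)}$ and $A=\max\{1,2B\tau^{\theta-1}\}$. Since $s^\theta\le\tau^{\theta-1}(s+\tau)$ for $s\ge0$,
$$V(h_f)/A\le\tfrac12(P_nh_f+\tau),\qquad Av\le v+2\tau.$$
Apply (4.5) to $\mathcal G_\star$ and $-\mathcal G_\star$ at confidence parameter $x+\log2$. With $v=r_{\rm exc}+nx/N^2$, the hypothesis of Step 1 holds with $t=C\Phi(v)$. With $v=r_{\rm exc}+x/N$, it holds with $t=C\Phi(v)+CB_\infty(\mathcal G_\star)x/N$. Each choice fails with probability at most $e^{-x}$, and the better one is determined before the split. □
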